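\documentclass[10pt]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\epsilon}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
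\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mC}{\boldsymbol{C}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mE}{\boldsymbol{E}}
\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mH}{\boldsymbol{H}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mS}{\boldsymbol{S}}
\newcommand{\mV}{\boldsymbol{V}}
\newcommand{\mX}{\boldsymbol{X}}
\newcommand{\mZ}{\boldsymbol{Z}}
\newcommand{\mId}{\mathbf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\tildeS}{\widetilde{S}}

\begin{document}

\title{An Exact Four-FFT Multitaper Method\\ with Optimal Worst-Case Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thomson's multitaper method averages $K$ tapered periodograms of $N$ samples, using Slepian tapers of half-bandwidth $W$. Karnik, Romberg, and Davenport showed that for $K$ near $2NW$ it can be $\eps$-approximated with $O(\log(NW)\log\frac1\eps)$ FFTs. We show that a change of tapers removes both logarithms, the approximation error, and the restriction on $K$. For every $N$, $W$, and $K$, we construct $K$ real orthonormal tapers whose span has exactly the same worst-case leakage as the span of the first $K$ Slepian tapers, which is the least possible. Once three vectors are precomputed, their multitaper estimate is given exactly by two FFTs of tapered data and two FFTs for smoothing. If the worst-case leakage $\delta$ is at most $\frac12$, the total leakage of all $K$ tapers is $O(\delta\log(64NW))$. We also prove that two tapered periodograms cannot be reduced to one. For $W\le\frac18$ and large $NW$, a single smoothed tapered periodogram can approximate a multitaper estimate of small leakage, to a small constant tolerance, only if $K\le 2NW-c\sqrt{NW}$. This order is sharp, whereas two periodograms allow $K=2NW-O(\log(NW))$ at any fixed leakage.
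\end{abstract}

\section{Introduction}
\label{sec:Intro}

A good estimate of a power spectrum should have low variance, and it should not let strong frequency components mask weak ones. Thomson's multitaper method \cite{Thomson82} addresses the first goal by averaging $K$ periodograms formed with orthonormal tapers. It addresses the second by using the Slepian basis vectors \cite{Slepian78} as the tapers. Slightly fewer than $2NW$ of these vectors have almost all of their energy in the band $[-W,W]$. A direct evaluation costs one FFT per taper, which is expensive for long records, since the natural choice for a twice differentiable spectrum is $K\asymp N^{4/5}$ \cite{Abreu17}.

Karnik, Romberg, and Davenport \cite{KRD22} showed that $K=2NW-O(\log(NW)\log\frac1\delta)$ tapers keep the leakage below $\delta$, and they derived nonasymptotic statistical guarantees from this. They also approximated the estimate to within $\frac\eps K\|\vx\|_2^2$, where $\vx$ is the vector of samples. Their algorithm uses three FFTs, plus one for each Slepian eigenvalue in $(\eps,1-\eps)$, for a total of $O(\log(NW)\log\frac1\eps)$. It builds on the Toeplitz plus low-rank structure of the fast Slepian transform \cite{FST}, and it is the fastest method with this leakage protection that we know of in the literature. The sinusoidal tapers of Riedel and Sidorenko \cite{Riedel95} can all be applied by differencing a single Fourier transform, but their sidelobes decay only algebraically.

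We ask how many tapered periodograms are really needed to obtain the variance and leakage of Thomson's method. The answer is two. Our contributions are the following.
\begin{itemize}
\item For every $N$, $W$, and $K$, we construct $K$ real orthonormal tapers, each a common window times a polynomial, whose span has the optimal worst-case leakage $\delta$. If $\delta\le\frac12$, their total leakage is at most $\delta(1+0.53\log(64NW))$. The statistical guarantees of \cite{KRD22} carry over.

\item After precomputation, the resulting estimate can be evaluated exactly at $L\ge2N$ equispaced frequencies with four length-$L$ FFTs and $O(L)$ memory. Only two of the FFTs involve tapers. If complex tapers are allowed, optimal worst-case leakage and the same cost can be achieved for every pattern of missing samples.

\item One tapered periodogram is not enough, even with a complex taper, an arbitrary smoothing kernel, and a small constant error. For $W\le\frac18$, large $NW$, and small leakage, it forces a loss of order $\sqrt{NW}$ tapers. An example attains this order.
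\end{itemize}
The new estimate is a multitaper estimate in its own right. It is close to Thomson's when $K$ is near $2NW$, but it is not identical to it.

Several of our ideas have earlier sources. A multitaper estimate depends only on the span of its tapers, a fact exploited in \cite{Anden20,KRD22}. The idea of building an optimal subspace from the zeros of one prolate function is due to Melkman \cite{Melkman77}, and Theorem~\ref{thm:Leakage} is a discrete relative of his results on $n$-widths. Quotients of a prolate function by its linear factors also underlie the quadratures of Osipov and Rokhlin \cite{Osipov14}. Our fast formula is an application of the Christoffel--Darboux identity \cite{Szego}, and our use of Zolotarev numbers follows \cite{BT17,KRD21}. Multitaper estimates and smoothed periodograms are compared in \cite{Riedel95}. To our knowledge, it was not known that optimal worst-case leakage is compatible with an exact algorithm using a constant number of FFTs, and the lower bound is also new.

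Section~\ref{sec:Multitaper} sets up the problem. Section~\ref{sec:Leakage} constructs the tapers and states their properties, Section~\ref{sec:Fast} gives the algorithm, and Section~\ref{sec:Lower} states the lower bound. Section~\ref{sec:Conclusions} concludes. The proofs are in Appendices~\ref{app:Leakage}--\ref{app:Lower}.

\section{Multitaper Estimates}
\label{sec:Multitaper}

Throughout, $0<W<\frac12$, $1\le K\le N$, $[N]=\{0,\ldots,N-1\}$, $j=\sqrt{-1}$, and logarithms are natural. We write $\mE_f=\diag(e^{j2\pi fn})_{n\in[N]}$ and $\mX=\diag(0,1,\ldots,N-1)$.

\subsection{Subspace view}

Let $\cV\subset\C^N$ have an orthonormal basis $\vv_0,\ldots,\vv_{K-1}$, and let $\mP$ be the orthogonal projection onto $\cV$. The associated multitaper estimate is
$$\hatS_{\cV}(f)=\frac1K\sum_{k=0}^{K-1}\left|\sum_{n=0}^{N-1}\overline{\vv_k[n]}\,\vx[n]e^{-j2\pi fn}\right|^2=\frac1K\,\vx^*\mE_f\mP\mE_f^*\vx .$$
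The energy of a taper $\vv$ in the band $[-W,W]$ is $\vv^*\mB\vv$, where $\mB$ is the prolate matrix
$$\mB[m,n]=\frac{\sin[2\pi W(m-n)]}{\pi(m-n)},\qquad \mB[n,n]=2W.$$
Its eigenvalues are $1>\lambda_0>\cdots>\lambda_{N-1}>0$, and its real orthonormal eigenvectors $\vs_0,\ldots,\vs_{N-1}$ are the Slepian basis vectors. Thomson's method takes $\cV$ to be the range of $\mS_K=[\vs_0\ \cdots\ \vs_{K-1}]$.

Let $\mu_0\ge\cdots\ge\mu_{K-1}$ be the eigenvalues of the compression of $\mB$ to $\cV$. The \emph{worst-case leakage} of $\cV$ is
$$\leak(\cV)=\max_{\vv\in\cV,\ \|\vv\|_2=1}(1-\vv^*\mB\vv)=1-\mu_{K-1},$$
and its \emph{total leakage} is $\sum_k(1-\mu_k)=\sum_k(1-\vv_k^*\mB\vv_k)$. The Courant--Fischer theorem gives $\mu_k\le\lambda_k$. In particular,
\begin{equation}
\label{eq:CF}
\leak(\cV)\ge1-\lambda_{K-1},
\end{equation}
with equality for Thomson's subspace. That subspace is the only minimizer of the total leakage. The worst-case leakage can have many minimizers, and we will use this freedom.

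\subsection{Smoothed periodogram view}
\label{sec:Smoothed}

We call $\tildeS(f)=\frac1K\vx^*\mE_f\mA\mE_f^*\vx$ a \emph{$p$-periodogram estimate} if $\mA$ is Hermitian and
\begin{equation}
\label{eq:Model}
\mA[m,n]=\sum_{i=1}^p\vu_i[m]\,\overline{\vu_i[n]}\,\tau_i[m-n]\qquad\text{for } m\ne n,
\end{equation}
for some $\vu_i\in\C^N$ and some sequences with $\tau_i[-d]=\overline{\tau_i[d]}$. Such an estimate computes $p$ tapered periodograms, smooths each with an arbitrary real kernel, and adds the results. The diagonal of $\mA$ is left free because it contributes only a weighted energy of $\vx$, which does not depend on $f$ and needs no FFT.

We measure approximation error as in \cite{KRD22}. The condition
\begin{equation}
\label{eq:Approx}
\big|\tildeS(f)-\hatS_\cV(f)\big|\le\frac\eps K\|\vx\|_2^2\qquad\text{for all }\vx\in\C^N\text{ and }f\in\R
\end{equation}
is equivalent to the operator norm bound $\|\mA-\mP\|\le\eps$.

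\subsection{Slepian basis vectors and eigenvalues}
\label{sec:Slepian}

Slepian \cite{Slepian78} showed that $\vs_k$ is the eigenvector for the $(k+1)$st largest eigenvalue of a symmetric tridiagonal matrix with positive off-diagonal entries. By the oscillation theorem for such matrices, the nonzero entries of $\vs_k$ change sign exactly $k$ times. We also use the following bound from \cite[Corollary 1]{KRD21}:
\begin{equation}
\label{eq:Eig}
1-\lambda_k\le10\exp\left(-\frac{\lfloor2NW\rfloor-k-7}{\frac2{\pi^2}\log(100NW+25)}\right)\qquad\text{for }0\le k\le\lfloor2NW\rfloor-1.
\end{equation}

\section{Spectral Leakage and Statistical Properties}
\label{sec:Leakage}

The construction uses only the last of Thomson's tapers. Let
$$\varphi(t)=\frac1{\lambda_{K-1}}\sum_{n=0}^{N-1}\vs_{K-1}[n]\,\frac{\sin[2\pi W(t-n)]}{\pi(t-n)}$$
be its bandlimited interpolant, so that $\varphi(n)=\vs_{K-1}[n]$ for $n\in[N]$. Each sign change of $\vs_{K-1}$ brackets a zero of $\varphi$, so we can fix zeros $0<t_1<\cdots<t_{K-1}<N-1$. Dividing them out leaves an entire function, which we sample to obtain a window:
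$$w(t)=\frac{\varphi(t)}{\prod_{i=1}^{K-1}(t-t_i)},\qquad \vw[n]=w(n)\quad\text{for }n\in[N].$$
We define
$$\cV_K=\operatorname{span}\{\vw,\mX\vw,\ldots,\mX^{K-1}\vw\}.$$
Applying Gram--Schmidt to these vectors gives real tapers $\vv_0,\ldots,\vv_{K-1}$. The taper $\vv_k$ is $\vw$ times the orthonormal polynomial of degree $k$ for the weights $\vw[n]^2$.

\begin{theorem}
\label{thm:Leakage}
For all $N$, $W$, and $K$, the subspace $\cV_K$ has dimension $K$, and
$$\leak(\cV_K)=1-\lambda_{K-1}.$$
\end{theorem}

By \eqref{eq:CF}, no $K$ orthonormal tapers do better. By \eqref{eq:Eig}, a leakage of at most $\delta$ is therefore achieved with $K=2NW-O(\log(NW)\log\frac1\delta)$ tapers, which is precisely the number that Thomson's method can use.

Theorem~\ref{thm:Leakage} would still allow every direction in $\cV_K$ to leak as much as the worst one. The next theorem shows that only logarithmically many directions come close.

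\begin{theorem}
\label{thm:Total}
Suppose that $\delta:=1-\lambda_{K-1}\le\frac12$. Then the eigenvalues $\mu_k$ associated with $\cV_K$ satisfy
$$1-\mu_{K-1-i}\le\delta\min\left\{1,\ 64\exp\left(-\frac{\pi^2i}{\log(64NW)}\right)\right\}\qquad\text{for }i\in[K].$$
Consequently, the total leakage of $\cV_K$ is at most $\delta\,\Gamma$, where $\Gamma=1+0.53\log(64NW)$.
\end{theorem}

To compare this with the optimum, fix $W$ and $b<0$, and let $K-1=\lfloor2NW+\frac b\pi\log N\rfloor$. Slepian \cite{Slepian78} showed that $\lambda_{\lfloor2NW+(\beta/\pi)\log N\rfloor}\to(1+e^{\pi\beta})^{-1}$ as $N\to\infty$, for each fixed $\beta$. Integrating over $\beta<b$ and applying Fatou's lemma, the total leakage of Thomson's tapers is at least
$$(1-o(1))\,\frac{\log(1+e^{\pi b})}{\pi^2}\log N\ \ge\ (1-o(1))\,\frac{\delta}{\pi^2}\log N.$$
So in this regime the total leakage of $\cV_K$ is eventually within a factor $5.3$ of the minimum.

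We now turn to the statistical guarantees. Suppose that $\vx$ is sampled from a zero-mean, circular, stationary complex Gaussian process whose power spectral density $S$ has supremum $M<\infty$. Let $m_f$, $M_f$, $A_f$, and $R_f$ be the infimum, supremum, mean, and root-mean-square of $S$ over $[f-W,f+W]$. Put
$$\Sigma^{(1)}=\frac1K\sum_{k=0}^{K-1}(1-\mu_k),\qquad\Sigma^{(2)}=\Big(\frac1K\sum_{k=0}^{K-1}(1-\mu_k)^2\Big)^{1/2}.$$

\begin{corollary}
\label{cor:Stats}
Let $\hatS=\hatS_{\cV_K}$ and $\delta=1-\lambda_{K-1}$. Then $\Sigma^{(1)}\le\Sigma^{(2)}\le\delta$. If $\delta\le\frac12$, then also $\Sigma^{(1)}\le\delta\Gamma/K$ and $\Sigma^{(2)}\le\delta\sqrt{\Gamma/K}$. For every $K$, the bounds in Theorems 1--5 of \cite{KRD22} hold in the following form.
\begin{enumerate}
\item If $S$ is twice continuously differentiable with $|S''|\le M_f''$ on $[f-W,f+W]$, then
$$|\E\hatS(f)-S(f)|\le\frac{M_f''NW^3}{3K}+(M+M_f)\Sigma^{(1)}.$$
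\item $|\E\hatS(f)-S(f)|\le(M_f-m_f)(1-\Sigma^{(1)})+M\Sigma^{(1)}$.
\item $\Var[\hatS(f)]\le\frac1K\big(R_f\sqrt{2NW/K}+M\Sigma^{(2)}\big)^2$.
\item If $2W<|f_1-f_2|<1-2W$, then
$$0\le\Cov[\hatS(f_1),\hatS(f_2)]\le\Big((R_{f_1}+R_{f_2})\sqrt{2NW\Sigma^{(1)}/K}+M\Sigma^{(1)}\Big)^2.$$
\item $\P\{\hatS(f)\ge\beta\E\hatS(f)\}\le\beta^{-1}e^{-\kappa_f(\beta-1-\log\beta)}$ for $\beta>1$, and $\P\{\hatS(f)\le\beta\E\hatS(f)\}\le e^{-\kappa_f(\beta-1-\log\beta)}$ for $0<\beta<1$, where
$$\kappa_f\ge\frac{K(1-\Sigma^{(1)})M_f-2NW(M_f-A_f)}{M_f+(M-M_f)\delta}.$$
\end{enumerate}
\end{corollary}

The two methods also give similar values on the same data. If $\delta\le\frac12$, then
$$\|\mP-\mB\|_F^2=K-2\sum_k\mu_k+\tr\mB^2\le2NW-K+2\delta\Gamma,$$
and the same bound holds for $\mS_K\mS_K^*$ because $\lambda_k\ge\mu_k$. For unit white noise, the mean squared difference between the two estimates is therefore
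$$\frac{\|\mP-\mS_K\mS_K^*\|_F^2}{K^2}\le\frac{4(2NW-K+2\delta\Gamma)}{K^2}.$$
When $K=2NW-O(\log(NW))$, this is of smaller order than their common variance $1/K$.

\section{Fast Algorithms}
\label{sec:Fast}

Multiplication by $\mX$ raises the degree of a polynomial by one, so $\mX\vv_k\in\cV_K$ for $k<K-1$. The projection onto $\cV_K$ therefore satisfies
\begin{equation}
\label{eq:RankOne}
(\mId-\mP)\mX\mP=\vr\vv^*,
\end{equation}
with $\vv=\vv_{K-1}$ and $\vr=(\mId-\mP)\mX\vv_{K-1}$. This is the only property the algorithm needs.

Let $\mF[m,n]=e^{-j2\pi mn/L}$ be the length-$L$ FFT matrix, let $\mZ$ zero-pad from length $N$ to length $L$, and let $\circ$ denote the pointwise product.

\begin{theorem}
\label{thm:Fast}
Let $\cV$ be any $K$-dimensional subspace whose projection satisfies \eqref{eq:RankOne} for some $\vr,\vv\in\C^N$. In particular, we may take $\cV=\cV_K$. Then $\hatS_\cV$ is a $2$-periodogram estimate. Moreover, for $L\ge2N$,
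\begin{equation}
\label{eq:Fast}
\Big[\hatS_\cV(\tfrac\ell L)\Big]_{\ell\in[L]}=\frac{c_0}K\boldsymbol1+\frac{2j}K\,\mF\Big(\vh\circ\mF^{-1}\im\Big[\mF\mZ(\overline\vr\circ\vx)\circ\overline{\mF\mZ(\overline\vv\circ\vx)}\Big]\Big).
\end{equation}
Here $c_0=\sum_n\mP[n,n]\,|\vx[n]|^2$, $\vh[d\bmod L]=1/d$ for $0<|d|<N$, and the other entries of $\vh$ are zero. Hence, given $\vr$, $\vv$, and the diagonal of $\mP$, the estimate can be evaluated exactly on the grid with four length-$L$ FFTs, $O(L)$ further operations, and $O(L)$ memory.
\end{theorem}

For $N\le L<2N$, one uses a grid of size $2L$ and keeps every other value. The cost does not depend on $K$, on $W$, or on the leakage level. For comparison, the experiment in \cite{KRD22} with $N=2^{18}$, $K=1031$, and $\eps=10^{-9}$ uses $36$ tapered FFTs and three others. Formula \eqref{eq:Fast} uses two of each.

The three stored vectors depend only on $N$, $W$, and $K$. Like the Slepian vectors, the zeros $t_i$ must be found iteratively, for instance by bisection within the brackets given by the sign changes. Given $\vs_{K-1}$ and these zeros, we can form $\vw$ and run the three-term recurrence for the $\vv_k$, accumulating $\mP[n,n]=\sum_k\vv_k[n]^2$ along the way. This takes $O(NK)$ operations and $O(N)$ memory.

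This step can also be done in $O(N\log^2N)$ arithmetic operations. If $\pi_k$ denotes the monic orthogonal polynomial of degree $k$ and $\nu^2=\sum_n\vw[n]^2\pi_{K-1}(n)^2$, then
$$\vv[n]=\frac{\vw[n]\pi_{K-1}(n)}\nu,\qquad\vr[n]=\frac{\vw[n]\pi_K(n)}\nu,\qquad\mP[n,n]=\frac{\vw[n]^2}{\nu^2}\big(\pi_K'\pi_{K-1}-\pi_K\pi_{K-1}'\big)(n),$$
where the last formula is the confluent Christoffel--Darboux identity \cite{Szego}. Product trees and multipoint evaluation \cite{Gathen} give $\vw$, the first $2K$ moments of $\vw[n]^2$, and the polynomial values. The coefficients of $\pi_{K-1}$ and $\pi_K$ solve Hankel systems in the moments, at a cost of $O(K\log^2K)$ \cite{BGY80}. All of our operation counts refer to exact arithmetic.

Finally, the four-FFT evaluation does not require a complete record. Suppose that only the samples indexed by $\Omega\subset[N]$ are observed. The usual tapers are then the leading eigenvectors of the principal submatrix $\mB_\Omega$ \cite{Bronez88,Chave19}, whose eigenvalues we denote by $\lambda_0^\Omega\ge\lambda_1^\Omega\ge\cdots$.

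\begin{theorem}
\label{thm:Missing}
For every $\Omega\subset[N]$ and $1\le K\le|\Omega|$, there is a $K$-dimensional subspace $\cV\subset\C^N$ of vectors supported on $\Omega$ which satisfies \eqref{eq:RankOne} and has the optimal worst-case leakage $\leak(\cV)=1-\lambda_{K-1}^\Omega$.
\end{theorem}

These tapers may be complex. We do not claim Theorem~\ref{thm:Total}, Corollary~\ref{cor:Stats}, or the precomputation costs above for them.

\section{A Lower Bound for One Periodogram}
\label{sec:Lower}

It remains to decide whether one tapered periodogram could do the same job. It cannot, even approximately, and whatever tapers define the multitaper estimate.

\begin{theorem}
\label{thm:Lower}
There is an absolute constant $c>0$ with the following property. Let $W\le\frac18$ and $NW\ge1/c$, and let $\cV\subset\C^N$ be a $K$-dimensional subspace with $\leak(\cV)\le c$. If some $1$-periodogram estimate satisfies \eqref{eq:Approx} with $\eps\le c$, then
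$$K\le2NW-c\sqrt{NW}.$$
\end{theorem}

The idea is that if few tapers are discarded, then $\mP$ is close to $\mB$ on some long block of samples. With only one periodogram, the structure \eqref{eq:Model} copies this block to the start of the record, up to a diagonal scaling. The abrupt start of the record then causes leakage.

The familiar window with sinusoidal ramps shows that the order $\sqrt{NW}$ is correct.

\begin{theorem}
\label{thm:Sharp}
If $0<\delta<1$ and $NW\ge16/\delta$, then there is a subspace $\cV$ with $\leak(\cV)\le\delta$ and dimension $K\ge2NW-6\sqrt{NW/\delta}-2$ for which $\hatS_\cV$ is a $1$-periodogram estimate.
\end{theorem}

Together, these results describe the tradeoff for a small fixed leakage, $W\le\frac18$, and $NW\to\infty$. With one periodogram, the smallest possible loss $2NW-K$ is $\Theta(\sqrt{NW})$. With two, it is exactly the loss of Thomson's method, which is $O(\log(NW))$. By \eqref{eq:CF}, further periodograms gain nothing.

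\section{Conclusions}
\label{sec:Conclusions}

The optimal worst-case leakage of Thomson's method is shared by a family of tapers built from one window and its orthogonal polynomials. For this family the sum over tapers telescopes, so the estimate is given exactly by two tapered FFTs and one smoothing step, however many tapers are averaged. In the smoothed periodogram model, and under the assumptions of Theorem~\ref{thm:Lower}, two is the minimum.

We have not analyzed rounding errors. The window $\vw$ can have a large dynamic range, so a numerically stable precomputation in nearly linear time would be useful. We also do not know whether the total leakage of $\cV_K$ is within an absolute constant factor of the minimum for all $N$, $W$, and $K$.

\appendix

\section{Proof of Results in Section~\ref{sec:Leakage}}
\label{app:Leakage}

\subsection{Bandlimited functions}

We identify vectors in $\C^N$ with their zero extensions in $\ell_2(\Z)$. Let $\cB$ be the orthogonal projection of $\ell_2(\Z)$ onto the sequences bandlimited to $[-W,W]$. Then $\vv^*\mB\vv=\|\cB\vv\|_2^2$ for $\vv\in\C^N$.

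Let $\PW$ be the real vector space of entire functions of exponential type at most $2\pi W$ which are real and square integrable on $\R$. It contains $\varphi$. If $g\in\PW$ vanishes at a real point $t_0$, then $g(t)/(t-t_0)$ is also in $\PW$. By the Paley--Wiener theorem and the assumption $W<\frac12$, the integer samples of $g\in\PW$ determine $g$ and form a sequence in the range of $\cB$. For $J\subset\Z$ we write $\|g\|_J^2=\sum_{n\in J}g(n)^2$.

\begin{lemma}
\label{lem:Truncate}
Let $g\in\PW$, and let $\vv\in\R^N$ be its restriction to $[N]$. Then $g(n)^2\le2W\|g\|_\Z^2$ for all $n\in\Z$. If $\vv\ne\boldsymbol0$, then
$$\frac{\vv^*\mB\vv}{\|\vv\|_2^2}\ge\frac{\|g\|_{[N]}^2}{\|g\|_\Z^2}.$$
\end{lemma}

\begin{proof}
For any $y\in\ell_2(\Z)$ we have $|\langle y,g\rangle|=|\langle\cB y,g\rangle|\le\|\cB y\|_2\|g\|_\Z$. Taking $y$ to be the unit impulse at $n$, for which $\|\cB y\|_2^2=2W$, gives the first claim. Taking $y=\vv$ gives $\|\vv\|_2^4\le(\vv^*\mB\vv)\|g\|_\Z^2$, which is the second.
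\end{proof}

Let $\lambda=\lambda_{K-1}$ and $\varphi_i(t)=\varphi(t)/(t-t_i)$. By partial fractions,
$$\cG:=\{wp:\ p\text{ a real polynomial},\ \deg p\le K-1\}=\operatorname{span}_\R\{\varphi,\varphi_1,\ldots,\varphi_{K-1}\}.$$
Thus $\cG$ is a $K$-dimensional subspace of $\PW$, and $\cV_K$ is the complex span of its restrictions to $[N]$.

\begin{lemma}
\label{lem:Positive}
Every $g\in\cG$ satisfies $\|g\|_{[N]}^2\ge\lambda\|g\|_\Z^2$.
\end{lemma}

\begin{proof}
Let $\sigma(n)=1-\lambda$ for $n\in[N]$ and $\sigma(n)=-\lambda$ otherwise. Define a symmetric bilinear form on $\PW$ by
$$q(g_1,g_2)=\sum_{n\in\Z}\sigma(n)g_1(n)g_2(n).$$
We must show that $q$ is positive semidefinite on $\cG$. The samples of $\varphi$ are $\lambda^{-1}\cB\vs_{K-1}$, and they agree with $\vs_{K-1}$ on $[N]$. Hence
\begin{equation}
\label{eq:Null}
q(\varphi,g)=\langle\vs_{K-1},g\rangle-\langle\cB\vs_{K-1},g\rangle=0\qquad\text{for all }g\in\PW.
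\end{equation}
The value $q(g_1,g_2)$ depends only on the product $g_1g_2$. So for $i\ne k$,
$$q(\varphi_i,\varphi_k)=q\left(\varphi,\frac{\varphi}{(t-t_i)(t-t_k)}\right)=0.$$

It remains to show that $q(\varphi_i,\varphi_i)\ge0$. Let $m(t)=(t+1)(N-t)$. Then $\sigma(n)m(n)\ge0$ for every integer $n$, and $m(t_i)>0$. Since $m(t)-m(t_i)=(t-t_i)(N-1-t-t_i)$, we have
$$m\,\varphi_i^2=m(t_i)\,\varphi_i^2+\varphi\cdot\big[(N-1-2t_i)\varphi_i-\varphi\big].$$
The function in brackets lies in $\PW$. Multiplying by $\sigma$, summing over $\Z$, and using \eqref{eq:Null} gives
$$m(t_i)\,q(\varphi_i,\varphi_i)=\sum_{n\in\Z}\sigma(n)m(n)\varphi_i(n)^2\ge0.$$
The matrix of $q$ in the basis $\varphi,\varphi_1,\ldots,\varphi_{K-1}$ is therefore diagonal with nonnegative entries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Leakage}}

Since $\lambda>0$, Lemma~\ref{lem:Positive} shows that restriction to $[N]$ is injective on $\cG$. Hence $\dim\cV_K=K$. Lemmas~\ref{lem:Truncate} and \ref{lem:Positive} give $\vv^*\mB\vv\ge\lambda\|\vv\|_2^2$ for every real $\vv\in\cV_K$. Because $\mB$ is real and symmetric, the inequality extends to complex $\vv\in\cV_K$ by taking real and imaginary parts. Thus $\leak(\cV_K)\le1-\lambda$, and \eqref{eq:CF} gives equality.

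\subsection{Proof of Theorem~\ref{thm:Total}}

We use the following result on Zolotarev numbers.

\begin{lemma}[{\cite[Corollary 3.2, the bound following it, and Theorem 3.3]{BT17}}]
\label{lem:Zolotarev}
For $\alpha>1$ and an integer $i\ge1$, there is a real rational function of degree at most $i$ whose modulus is at least $1$ on $[1,\alpha]$ and at most $4\exp(-\pi^2i/\log(4\alpha))$ on $[-\alpha,-1]$.
\end{lemma}

Theorem~\ref{thm:Leakage} gives $1-\mu_k\le\delta$ for all $k$, so it suffices to prove the exponential bound for $1\le i\le K-1$. Let $d=\lfloor1/(16W)\rfloor$, $J=\{d,\ldots,N-1-d\}$, and $U=\Z\setminus[N]$. For $g\in\cG$, Lemmas~\ref{lem:Truncate} and \ref{lem:Positive} give
$$\|g\|_J^2\ge(\lambda-4Wd)\|g\|_\Z^2\ge\tfrac14\|g\|_\Z^2\qquad\text{and}\qquad\|g\|_U^2\le\delta\|g\|_\Z^2.$$
Therefore
\begin{equation}
\label{eq:Core}
\|g\|_U^2\le4\delta\|g\|_J^2\qquad\text{for all }g\in\cG.
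\end{equation}

Put $\gamma=16NW$. Since $2NW=\tr\mB\ge\lambda\ge\frac12$, we have $\gamma\ge4$. The M\"obius map $t\mapsto(t+1)/(N-t)$ sends $U$ into $[-\infty,0]$ and $J$ into $[1/\gamma,\gamma]$. Matching cross-ratios, a second real M\"obius map sends these two intervals to $[-\alpha,-1]$ and $[1,\alpha]$, where $(\alpha+1)^2/(4\alpha)=\gamma^2$. Then $\alpha\le4\gamma^2$, so $\log(4\alpha)\le2\log(64NW)$. By Lemma~\ref{lem:Zolotarev}, there are nonzero real polynomials $a$ and $b$ of degree at most $i$ such that
$$|b|\le|a|\ \text{ on }J,\qquad|a|\le\zeta|b|\ \text{ on }U,\qquad\text{where}\quad\zeta^2=16\exp\left(-\frac{\pi^2i}{\log(64NW)}\right).$$
If $\deg p\le K-1-i$, then both $wap$ and $wbp$ lie in $\cG$. Applying \eqref{eq:Core} to $wbp$ yields
$$\|wap\|_U^2\le\zeta^2\|wbp\|_U^2\le4\delta\zeta^2\|wbp\|_J^2\le4\delta\zeta^2\|wap\|_\Z^2.$$
The restrictions of the functions $wap$ span a subspace of $\cV_K$ of dimension $K-i$. By Lemma~\ref{lem:Truncate}, the Rayleigh quotient of $\mB$ is at least $1-4\delta\zeta^2$ on this subspace. The Courant--Fischer theorem then gives $1-\mu_{K-1-i}\le4\delta\zeta^2$, as claimed.

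Finally, with $\beta=\pi^2/\log(64NW)$,
$$\sum_{i\ge0}\min\{1,64e^{-\beta i}\}\le1+\int_0^\infty\min\{1,64e^{-\beta t}\}\,dt=1+\frac{1+\log64}{\pi^2}\log(64NW)\le\Gamma.$$

\subsection{Proof of Corollary~\ref{cor:Stats}}

The bounds on $\Sigma^{(1)}$ and $\Sigma^{(2)}$ follow from Theorems~\ref{thm:Leakage} and \ref{thm:Total} and the inequality $(\Sigma^{(2)})^2\le\delta\Sigma^{(1)}$.

The estimate does not depend on the choice of orthonormal basis. We may therefore choose a real orthonormal basis $\mV\in\R^{N\times K}$ of $\cV_K$ with $\mV^*\mB\mV=\diag(\mu_0,\ldots,\mu_{K-1})$. The proofs of Theorems 1--5 in \cite[Appendix A]{KRD22} use only three facts about $\mS_K$:
\begin{itemize}
\item it is real, which makes the spectral window even;
\item $\mS_K^*\mS_K=\mId$, which bounds the spectral window by $N/K$ and controls the in-band terms;
\item $\mS_K^*\mB\mS_K=\diag(\lambda_0,\ldots,\lambda_{K-1})$, which evaluates the in-band and out-of-band energies.
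\end{itemize}
They apply without change with $\mV$ and $\mu_k$ in place of $\mS_K$ and $\lambda_k$. Since $1-\mu_{K-1}=\delta$, this gives the five stated bounds.

\section{Proof of Results in Section~\ref{sec:Fast}}
\label{app:Fast}

\subsection{Proof of Theorem~\ref{thm:Fast}}

Subtracting the adjoint of \eqref{eq:RankOne} from \eqref{eq:RankOne} gives $\mX\mP-\mP\mX=\vr\vv^*-\vv\vr^*$. In entries, this is the Christoffel--Darboux identity
\begin{equation}
\label{eq:CD}
(m-n)\mP[m,n]=\vr[m]\overline{\vv[n]}-\vv[m]\overline{\vr[n]}.
\end{equation}
With $\vu_1=\vr+j\vv$ and $\vu_2=\vr-j\vv$, we have $\vu_1\vu_1^*-\vu_2\vu_2^*=-2j(\vr\vv^*-\vv\vr^*)$. So $\mP$ has the form \eqref{eq:Model} with $p=2$ and $\tau_1[d]=-\tau_2[d]=j/(2d)$ for $d\neq0$.

Grouping the terms of the quadratic form by lag gives
$$K\hatS_\cV(f)=\sum_{|d|<N}c_d\,e^{-j2\pi fd},\qquad\text{where}\quad c_d=\sum_{n-m=d}\overline{\vx[m]}\,\mP[m,n]\,\vx[n].$$
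Write $Y_{\vu}(f)=\sum_n\overline{\vu[n]}\vx[n]e^{-j2\pi fn}$. By \eqref{eq:CD},
$$\sum_{|d|<N}d\,c_d\,e^{-j2\pi fd}=Y_{\vr}(f)\overline{Y_{\vv}(f)}-Y_{\vv}(f)\overline{Y_{\vr}(f)}=2j\im\Big[Y_{\vr}(f)\overline{Y_{\vv}(f)}\Big].$$
Two FFTs evaluate the right side at $f=\ell/L$. Since $L\ge2N$, the lags $|d|<N$ are distinct modulo $L$, so an inverse FFT returns the numbers $d\,c_d$. Multiplying by $\vh$ gives $c_d$ for $d\ne0$. A fourth FFT sums these terms, and adding $c_0$ yields \eqref{eq:Fast}.

\subsection{Proof of Theorem~\ref{thm:Missing}}

We use the finite-dimensional case of Pontryagin's invariant subspace theorem.

\begin{lemma}[{\cite[Chapter 5]{GLR}}]
\label{lem:Pontryagin}
Let $\mH$ be an invertible Hermitian matrix with exactly $K$ positive eigenvalues, and suppose that $\mH\mC=\mC^*\mH$. Then $\mC$ has a complex invariant subspace of dimension $K$ on which $\vy^*\mH\vy\ge0$.
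\end{lemma}

We work in $\C^\Omega$, with all matrices and vectors restricted to $\Omega$. Since $\mX$ is diagonal, extending by zero preserves \eqref{eq:RankOne}. The case $K=|\Omega|$ is trivial, so assume $K<|\Omega|$.

The discriminant of the characteristic polynomial of $\mB+\eta\mX$ is a polynomial in $\eta$. It is nonzero for large $\eta$, because $\mX$ has distinct eigenvalues. So we can pick arbitrarily small $\eta>0$ for which $\mB+\eta\mX$ has simple eigenvalues. Choose $\theta$ strictly between its $K$th and $(K+1)$st largest eigenvalues, and within $\eta$ of the $K$th. Then $\mH=\mB+\eta\mX-\theta\mId$ is invertible and has exactly $K$ positive eigenvalues.

Let $\va[n]=\frac1\pi\sin(2\pi Wn)$ and $\vb[n]=\cos(2\pi Wn)$. The subtraction formula for the sine gives $\mX\mH-\mH\mX=\va\vb^*-\vb\va^*$. Hence $\mC=\mX+\mH^{-1}\va\vb^*$ satisfies
$$\mH\mC=\mH\mX+\va\vb^*=\mX\mH+\vb\va^*=\mC^*\mH.$$
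Let $\mP_\eta$ be the orthogonal projection onto the subspace provided by Lemma~\ref{lem:Pontryagin}. Then $\mP_\eta\mH\mP_\eta\succeq\boldsymbol0$. Invariance means that $(\mId-\mP_\eta)\mC\mP_\eta=\boldsymbol0$, so $(\mId-\mP_\eta)\mX\mP_\eta$ has rank at most one.

Now let $\eta\to0$ along a sequence for which $\mP_\eta$ converges to a rank-$K$ projection $\mP$. Then $\theta\to\lambda_{K-1}^\Omega$. In the limit, $\mP\mB\mP\succeq\lambda_{K-1}^\Omega\mP$, and $(\mId-\mP)\mX\mP$ has rank at most one. The range of $\mP$ therefore satisfies \eqref{eq:RankOne} and has leakage at most $1-\lambda_{K-1}^\Omega$. By the Courant--Fischer theorem, no $K$-dimensional subspace of $\C^\Omega$ has less.

\section{Proof of Results in Section~\ref{sec:Lower}}
\label{app:Lower}

\subsection{Proof of Theorem~\ref{thm:Lower}}

Suppose that no such $c$ exists. Then there is a sequence of instances with $W\le\frac18$ and
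$$NW\to\infty,\qquad\delta:=\leak(\cV)\to0,\qquad\|\mA-\mP\|\to0,\qquad2NW-K\le o(\sqrt{NW}),$$
where $\mA[m,n]=\vu[m]\overline{\vu[n]}\tau[m-n]$ for $m\ne n$. After passing to a subsequence, we may assume that $W\to W_0\in[0,\frac18]$.

We fix three constants, to be chosen at the end: $\kappa\in(0,\frac18)$, an integer $T\ge2$, and $\Lambda\ge4$. The notation $o(\cdot)$ refers to the sequence of instances with these constants fixed, and for matrices it refers to the operator norm. The letter $C$ denotes absolute constants. A set as a subscript on a matrix denotes a principal submatrix. Put
$$h=\big\lceil\sqrt{N/W}\,\big\rceil,\qquad I=[Th].$$
Both $Wh$ and $N/h$ are asymptotic to $\sqrt{NW}$.

We will use the following standard estimate. For an interval $J\subset[N]$ with $W|J|\ge2$,
\begin{equation}
\label{eq:Trace}
\tr(\mB_J-\mB_J^2)=\sum_{d\ne0}\min\{|d|,|J|\}\,\frac{\sin^2(2\pi Wd)}{\pi^2d^2}\le C\log(W|J|).
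\end{equation}
The equality holds because the left side is the sum of the squared entries of the projection $\cB$ with row in $J$ and column outside $J$. The inequality follows by splitting the sum at $|d|=1/W$ and $|d|=|J|$.

\paragraph{Step 1: $\mP$ is close to $\mB$ apart from a term of small trace.}
We show that
\begin{equation}
\label{eq:Decomp}
\mP=\mB-\mR+o(1),\qquad\text{where}\quad\mR\succeq\boldsymbol0\quad\text{and}\quad\tr\mR=o(\sqrt{NW}).
\end{equation}
Since $\mP(\mId-\mB)^2\mP\preceq\mP(\mId-\mB)\mP\preceq\delta\mId$, we have $\|(\mId-\mB)\mP\|\le\sqrt\delta$. With $\mQ=\mId-\mP$ and $\eta=3\sqrt\delta$, it follows that $\|\mB-\mP-\mQ\mB\mQ\|\le\eta$. In decreasing order, the eigenvalues of $\mP+\mQ\mB\mQ$ are $K$ ones followed by the eigenvalues of $\mQ\mB\mQ$ on $\cV^\perp$. By Weyl's inequality, the latter are at most $\lambda_K+\eta,\ldots,\lambda_{N-1}+\eta$, respectively.

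Let $\mR$ be the positive part of $\mQ\mB\mQ-\eta\mId$. Then $\|\mB-\mP-\mR\|\le2\eta$, and
$$\tr\mR\le\sum_{k\ge K}\lambda_k=2NW-K+\sum_{k<K}(1-\lambda_k)\le2NW-K+2\tr(\mB-\mB^2).$$
The last step uses $\lambda_{K-1}\ge1-\delta\ge\frac12$, which comes from \eqref{eq:CF}. Now \eqref{eq:Trace} gives \eqref{eq:Decomp}.

\paragraph{Step 2: $\mA$ is close to $\mB$ on some block.}
The set $[N]$ contains $\lfloor N/(Th)\rfloor\sim\sqrt{NW}/T$ disjoint translates of $I$. By \eqref{eq:Decomp}, one of them, say $I+s$, satisfies $\|\mR_{I+s}\|\le\tr\mR_{I+s}=o(1)$. For $m,n\in I$, define $\mA'[m,n]=\mA[m+s,n+s]$ and $\vu'[n]=\vu[n+s]$. Since $\mB$ is Toeplitz,
\begin{equation}
\label{eq:Block}
\mA'=\mB_I+o(1).
\end{equation}
At the indices $n\in I$ where $\vu[n]\vu'[n]\ne0$, put $\rho[n]=\vu[n]/\vu'[n]$. For any two distinct such indices,
\begin{equation}
\label{eq:Copy}
\mA[m,n]=\rho[m]\,\overline{\rho[n]}\,\mA'[m,n].
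\end{equation}

\paragraph{Step 3: transferring the block to the start of the record.}
We claim that, far enough along the sequence, there is a set $G\subset I$ on which $\rho$ is defined and for which, with $\mD=\diag(\rho[n])_{n\in G}$,
\begin{equation}
\label{eq:Transfer}
\mP_G=\mD\mB_G\mD^*+o(1),\qquad|I\setminus G|\le\frac{2Th}{\Lambda^2}+o(h),\qquad\sum_{n\in G\cap[h]}|\rho[n]|\ge\frac h6.
\end{equation}

\emph{Case $W_0>0$.} Here $\tr\mR=o(h)$. By Markov's inequality, all but $o(h)$ indices $n\in I$ satisfy $\mR[n,n]\le\sqrt{\tr\mR/h}=o(1)$. Let $G$ be the set of $n$ such that $n$, $n+1$, and $n+2$ are all such indices. Then $|I\setminus G|=o(h)$.

For $n\in G$, the submatrices of $\mA$ and $\mA'$ on $\{n,n+1,n+2\}$ both agree with that of $\mB$ up to $o(1)$, uniformly in $n$. This follows from \eqref{eq:Decomp}, \eqref{eq:Block}, and $\mR\succeq\boldsymbol0$. The entries of this submatrix of $\mB$ are bounded away from zero, because $0<W_0\le\frac18$. Hence $\rho$ is defined at all three indices, and \eqref{eq:Copy} gives $|\rho[m]\rho[m']|=1+o(1)$ for each of the three pairs. It follows that $|\rho[n]|=1+o(1)$ uniformly on $G$.

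The matrices $\mA_G$ and $\mD\mA'_G\mD^*$ agree off the diagonal, and both have diagonal entries $2W+o(1)$. Together with \eqref{eq:Block}, this proves \eqref{eq:Transfer}.

\emph{Case $W_0=0$.} By \eqref{eq:Decomp}, $0\le\mP[n,n]\le2W+o(1)$, so the diagonal of $\mA$ is uniformly $o(1)$. We replace the diagonals of $\mA$ and $\mA'$ by zero. This preserves $\mA=\mP+o(1)$ and \eqref{eq:Block}, and it makes \eqref{eq:Copy} valid for $m=n$ as well.

We first show that, for $J=[h]$ or $J=I$, and uniformly over $F\subset J$,
\begin{equation}
\label{eq:Density}
|F|\le2|J|\min\{\|\mA_F\|,\|\mA'_F\|\}+o(h).
\end{equation}
Since $\tr\mB_J=2W|J|$, at most $4W|J|$ eigenvalues of $\mB_J$ are $\frac12$ or larger. By \eqref{eq:Trace}, the others sum to at most $2\tr(\mB_J-\mB_J^2)=o(Wh)$. By monotonicity and interlacing, the $i$th largest eigenvalue of $(\mB-\mR)_F$ is at most the $i$th largest eigenvalue of $\mB_J$. Therefore
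$$2W|F|-\tr\mR\le\tr(\mB-\mR)_F\le4W|J|\,\|(\mB-\mR)_F\|+o(Wh).$$
Dividing by $2W$ and using \eqref{eq:Decomp} gives \eqref{eq:Density} for $\mA_F$. The same argument without $\mR$, combined with \eqref{eq:Block}, gives it for $\mA'_F$.

We apply \eqref{eq:Density} three times, using \eqref{eq:Copy} and $\|\mA\|,\|\mA'\|\le1+o(1)$.
\begin{itemize}
\item If $F$ is the zero set of $\vu$ or of $\vu'$ in $I$, then $\mA_F$ or $\mA'_F$ vanishes. So $\rho$ is defined at all but $o(h)$ points of $I$.
\item If $F=\{n\in J:|\rho[n]|>\Lambda\}$, then $\|\mA'_F\|\le\Lambda^{-2}+o(1)$. So $|F|\le2|J|/\Lambda^2+o(h)$.
\item If $F=\{n\in[h]:|\rho[n]|<\frac14\}$, then $\|\mA_F\|\le\frac1{16}+o(1)$. So $|F|\le h/8+o(h)$.
\end{itemize}
Let $G$ be the set of $n\in I$ at which $\rho$ is defined and $|\rho[n]|\le\Lambda$. Then $\mA_G=\mD\mA'_G\mD^*$ and $\|\mD\|\le\Lambda$, so \eqref{eq:Block} gives the first part of \eqref{eq:Transfer}. The first two bullets give the second part. Since $\Lambda\ge4$, at least $\frac34h-o(h)$ points of $G\cap[h]$ have $|\rho|\ge\frac14$, which gives the third part.

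\paragraph{Step 4: a consequence of small leakage.}
From now on, set $\rho=0$ on $\Z\setminus G$, and regard $\mP$ as an orthogonal projection on $\ell_2(\Z)$. Let $G'=\{n\in\Z:n\ge0\}\setminus G$, and let $y\in\ell_2(\Z)$. By \eqref{eq:Transfer},
$$\|\cB(\overline\rho y)\|_2\le\|\mP(1_Gy)\|_2+o(1)\|y\|_2.$$
The record starts at $0$, so $\mP$ annihilates sequences supported on the negative integers. Hence $\mP(1_Gy)=\mP y-\mP(1_{G'}y)$. Also, $\|\mP(\mId-\cB)\|=\sqrt\delta$, so $\|\mP y\|_2\le\|\cB y\|_2+\sqrt\delta\|y\|_2$. Combining these bounds,
\begin{equation}
\label{eq:Key}
\|\cB(\overline\rho y)\|_2\le\|\cB y\|_2+\|1_{G'}y\|_2+o(1)\|y\|_2.
\end{equation}

\paragraph{Step 5: a test sequence.}
Let $z[n]=\rho[n]/|\rho[n]|$ for $n\in G\cap[h]$, let $z[n]=0$ for all other $n\ge0$, and put $z[-1-n]=-z[n]$ for $n\ge0$. Then $|z|\le1$, $z$ is supported in $\{-h,\ldots,h-1\}$, and $\sum_nz[n]=0$. Its discrete time Fourier transform (DTFT) therefore satisfies
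$$|\widetilde z(f)|=\Big|\sum_nz[n](e^{-j2\pi fn}-1)\Big|\le2\pi|f|h^2.$$
Split $z=z_++z_-$ by restricting $\widetilde z$ to $[0,\frac12]$ and to $[-\frac12,0]$. Let $\theta=\kappa/h$, which is eventually less than $W$, and define
$$y_\pm[n]=z_\pm[n]e^{\pm j2\pi(W-\theta)n}.$$
Clearly $\|y_\pm\|_2\le\sqrt{2h}$. We now bound the other two terms on the right side of \eqref{eq:Key}.

The DTFT of $y_+$ is supported in $[W-\theta,\frac12+W-\theta]$. Modulo $1$, this interval meets $[-W,W]$ only in $[W-\theta,W]$. The situation for $y_-$ is symmetric, so
$$\|\cB y_\pm\|_2^2\le\int_0^\theta(2\pi fh^2)^2\,df\le C\kappa^3h.$$
Each of $z_\pm$ is the convolution of $z$ with a kernel of modulus at most $1/(\pi|d|)$ at lag $d\ne0$. Hence $|z_\pm[n]|\le2h/n$ for $n\ge2h$, and
$$\sum_{n\ge Th}|y_\pm[n]|^2\le\frac{Ch}T.$$
By M. Riesz's theorem \cite{Riesz}, the discrete Hilbert transform is bounded on $\ell_4(\Z)$. The maps $z\mapsto z_\pm$ are linear combinations of the identity, this transform, and its conjugate by $(-1)^n$. So $\|z_\pm\|_4\le Ch^{1/4}$, and H\"older's inequality together with \eqref{eq:Transfer} gives
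$$\|1_{I\setminus G}\,y_\pm\|_2\le|I\setminus G|^{1/4}\|z_\pm\|_4\le C\big((T/\Lambda^2)^{1/4}+o(1)\big)\sqrt h.$$
Substituting into \eqref{eq:Key}, we obtain
\begin{equation}
\label{eq:Upper}
\|\cB(\overline\rho y_\pm)\|_2\le C\Big(\kappa^{3/2}+T^{-1/2}+(T/\Lambda^2)^{1/4}+o(1)\Big)\sqrt h.
\end{equation}

For a bound in the other direction, let $\chi[n]=\sin(2\pi\theta n)/(2\pi\theta n)$, with $\chi[0]=1$. This sequence is bandlimited to $[-\theta,\theta]$, has $\|\chi\|_2^2=h/(2\kappa)$, and is at least $\frac12$ on $[h]$. The sequences $\chi_\pm[n]=\chi[n]e^{\pm j2\pi(W-\theta)n}$ lie in the range of $\cB$. The product $\overline\rho z$ equals $|\rho|$ on $G\cap[h]$ and vanishes elsewhere. So by \eqref{eq:Transfer},
$$\frac h{12}\le\sum_n\chi[n]\overline{\rho[n]}z[n]=\sum_\pm\sum_n\overline{\chi_\pm[n]}\;\overline{\rho[n]}\,y_\pm[n]\le\sqrt{\frac h{2\kappa}}\,\sum_\pm\|\cB(\overline\rho y_\pm)\|_2.$$
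Inserting \eqref{eq:Upper}, dividing by $h$, and passing to the limit gives
$$\frac1{12}\le C\Big(\kappa+(\kappa T)^{-1/2}+\kappa^{-1/2}(T/\Lambda^2)^{1/4}\Big).$$
This is false if we first choose $\kappa$ small, then $T$ large, and then $\Lambda$ large. The contradiction proves Theorem~\ref{thm:Lower}.

\subsection{Proof of Theorem~\ref{thm:Sharp}}

Let $h=\lceil\sqrt{N/(W\delta)}\,\rceil$, $\theta=2\sqrt{W/(N\delta)}$, and $N'=N-h$. The assumption $NW\delta\ge16$ gives $h\le N/2$, $\theta\le W/2$, and $N'\theta\ge1$. Define
$$\vu[n]=\frac1{\sqrt{N'}}\begin{cases}\sin\frac{\pi n}{2h}&\text{if }0\le n<h,\\1&\text{if }h\le n<N',\\\cos\frac{\pi(n-N')}{2h}&\text{if }N'\le n<N.\end{cases}$$
The squares of the entries of $\vu$ sum to $1/N'$ over each residue class modulo $N'$. Hence the tapers $\vu[n]e^{j2\pi in/N'}$, for integers $|i|\le N'(W-\theta)$, are orthonormal. The projection onto their span $\cV$ has entries $\vu[m]\vu[n]\sum_ie^{j2\pi i(m-n)/N'}$, which is of the form \eqref{eq:Model} with $p=1$. The number of tapers is
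$$K\ge2N'(W-\theta)-1\ge2NW-2hW-2N\theta-1\ge2NW-6\sqrt{NW/\delta}-2.$$

It remains to bound the leakage. The zero extension of $\vu$ satisfies $\sum_n|\vu[n+1]-\vu[n]|^2\le\pi^2/(2hN')$, and $|1-e^{-j2\pi f}|\ge4|f|$ for $|f|\le\frac12$. By Parseval's identity, the energy of $\vu$ outside $[-a,a]$ is at most $\pi^2/(32hN'a^2)$. For the $i$th taper we take $a=W-|i|/N'\ge\theta$. The worst-case leakage is at most the total leakage, so
$$\leak(\cV)\le\frac{\pi^2}{32hN'}\cdot2\left(\frac1{\theta^2}+\frac{N'}\theta\right)\le\frac{\pi^2}{8h\theta}\le\frac{\pi^2}{16}\,\delta\le\delta,$$
where we used $N'\theta\ge1$ and $h\theta\ge2/\delta$.

\end{document}
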